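# EXACT RISK BOUNDS FOR DENSITY ESTIMATION WITH VARIABLE KERNEL MASS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density is estimated by a sum of kernels that are centered at the observations, share one bandwidth, and have nonnegative masses with average one. Kernels are nonnegative, symmetric, bounded and compactly supported. For a univariate density with bounded support and three square integrable derivatives, the rectangular kernel with masses computed from the data attains the MISE of any prescribed estimator, up to an additive $O(n^{-3/2})$. This improves Sturgeon's rate $n^{-8/9}$, which used masses involving the unknown density. Over sufficiently large Sobolev balls with a moment bound, the exact order of the minimax risk is found for all bandwidths between $1/n$ and a small constant, and no kernel gives a better order than the rectangular one. With four derivatives, the rate $n^{-8/9}$ is attainable on these classes exactly when the moment has order at least $1/22$. The risk is also found for a class of smooth kernels on $R^d$. With four derivatives and bounded support, these attain the optimal rate exactly when $d\le 6$.

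**AMS Subject Classification:** 62G07, 62C20, 41A29.

**Key words and phrases:** Variable kernel mass, tilting, oracle inequality, minimax risk.

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be independent observations from a square integrable density $f$ on $R^d$, the main case being $d=1$. A *kernel* $K$ is a bounded even probability density that vanishes outside the unit ball, and $K_h(x)=h^{-d}K(x/h)$. The rectangular kernel on the line is $K_r=1_{[-1/2,1/2]}$. A *variable mass estimator* is a density of the form

$$\hat f(x)=\frac1n\sum_{i=1}^n M_iK_h(x-X_i),\qquad M_i\ge0,\qquad \frac1n\sum_{i=1}^nM_i=1,\tag{1.1}$$

where the masses $M_i$ may depend on the whole sample. Its accuracy is measured by $\mathrm{MISE}(\hat f)=E\int(\hat f-f)^2$.

Sturgeon [17] multiplies the rectangular kernel by a factor close to $1-f''h^2/(24f)$. His main result, Proposition 4.2, is $\mathrm{MISE}=O(n^{-8/9})$ for $f\in C^4$ with bounded support. The factor involves the unknown $f$, the cost of estimating it is left open, and the estimator need not integrate to one. Two questions arise:

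(1) How much accuracy is lost by insisting on the form (1.1), when the masses must come from the data and $f$ may vanish?

(2) Which kernels and bandwidths make this loss smallest?

Data-based masses giving fourth order bias are due to Jones, Linton and Nielsen [11] and to Hall and Turlach [8]. The closest work on question (1) is that of Doosti and Hall [5], who obtain high order rates by choosing the masses to minimize the $L^2$ distance to a pilot estimator. Their rule is the one used here. Their construction of suitable masses, as presented by Leung [13], requires bounded ratios $f''/f, f^{(4)}/f,\dots$ and gives rates in probability. That requirement excludes zeros of $f$, and hence bounded support. Turner, Liu and Rigollet [19] obtain minimax rates with nonnegative masses, but use a kernel that changes sign for high smoothness. Cruz Cortés and Scott [4] allow negative masses.

Two related subjects bear on question (2). De Boor and Daniel [3] show that splines with nonnegative B-spline coefficients may approximate nonnegative functions only to order $h^2$. Hayakawa [10] and Neumayer, Schäfer and Ullrich [14] show that positive quadrature on random nodes can beat the Monte Carlo rate.

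Here, question (1) is answered by an inequality with leading constant one. If $d=1$ and $f$ has bounded support and three square integrable derivatives, the kernel $K_r$ with $h=n^{-1/4}$ converts *any* estimator $\tilde f$ into an estimator of the form (1.1) with

$$\mathrm{MISE}(\hat f)\le \mathrm{MISE}(\tilde f)+O(n^{-3/2})\tag{1.2}$$

(Corollary 4.1). The remainder is below the parametric order $1/n$. So rates, asymptotic constants and adaptivity all pass from $\tilde f$ to $\hat f$.

For question (2), consider a sufficiently large Sobolev ball of smoothness $s$, with a bounded moment of order $q$. For $n^{-1/d}\le h\le h_0$, where $h_0$ is a small constant, the minimax risk of the estimators (1.1) has exact order

$$n^{-2s/(2s+d)}+h^{2\min(s,\kappa)}+(nh^d)^{-\gamma},\qquad \gamma=2-\frac d{d+q}.\tag{1.3}$$

For the rectangular kernel $\kappa=3$, and no kernel does better (Proposition 6.1). For the smooth kernels of Section 7 and $s\neq5/2$, the value is $\kappa=5/2$ in every dimension (Proposition 7.1). The rectangular kernel gains because convolution with it annihilates oscillations of period $h$. Such oscillations can be added to the masses to keep them nonnegative near a zero of $f$.

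To my knowledge, (1.2), (1.3) and the optimality of the rectangular kernel are new. In contrast with [17], the masses are not claimed to be close to one, and the bandwidth is smaller than $n^{-1/9}$. Section 6 shows that the smaller bandwidth is necessary.

## 2. PRELIMINARIES

The norm and inner product of $L^2(R^d)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, the Fourier transform is $\mathcal F$, and $P$ is the law of $X_1$. Positive constants $c,C$ may change from line to line and never depend on $n$ or $h$.

DEFINITION 2.1. For $s>0$, the norm of the Sobolev space $H^s$ is given by $\|f\|_s^2=(2\pi)^{-d}\int(1+|\xi|^2)^s|\mathcal Ff|^2$. For $0<q<\infty$, the class $\mathcal P(s,q,L)$ consists of the densities with $\|f\|_s\le L$ and $\int|x|^qf\le L^q$. For $q=\infty$ the second condition is that $f$ vanish for $|x|>L$, and for $q=0$ it is dropped. Put $\gamma=2-d/(d+q)\in[1,2]$.

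DEFINITION 2.2. Let $\mathcal C_h$ be the convex hull of the functions $K_h(\cdot-X_i)$, and let $D_h$ be the $L^2$ distance from $f$ to $\mathcal C_h$. For a pilot estimator $\tilde f$ with values in $L^2$, the *projected estimator* $\hat f_h$ is the point of $\mathcal C_h$ nearest to $\tilde f$.

The masses of $\hat f_h$ solve a convex quadratic program that does not involve $f$. The pilot may use the same sample.

DEFINITION 2.3. The *cells* are the cubes $Q=h(k+[0,1)^d)$, $k\in Z^d$. Put

$$b_h(f)=\inf_{0\le g\le2f}\|K_h*g-f\|,\qquad V_h(f)=\frac1{n^2h^d}\sum_Q\min\{1,nP(Q)\}.$$

The quantity $b_h$ is defined for every nonnegative $f\in L^2$. It is the least bias obtainable with masses $g(X_i)/f(X_i)$ in $[0,2]$.

Gajek [6] improves an estimator by projecting it on a convex set that contains $f$. The following version applies when the set does not contain $f$.

LEMMA 2.1. *For every sample, $\|\hat f_h-f\|^2\le\|\tilde f-f\|^2+D_h^2$.*

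Proof. For $p\in\mathcal C_h$, expansion of the squares gives

$$\|\tilde f-f\|^2+\|p-f\|^2-\|\hat f_h-f\|^2=\|\tilde f+p-\hat f_h-f\|^2-2\langle\tilde f-\hat f_h,\,p-\hat f_h\rangle .$$

The last inner product is nonpositive, since $\hat f_h$ is the projection of $\tilde f$. Minimize over $p$. ∎

LEMMA 2.2. *For $f\in\mathcal P(s,q,L)$ and $n^{-1/d}\le h\le1$, $V_h(f)\le C(nh^d)^{-\gamma}$.*

Proof. The sum in $V_h$ is at most $n$, which settles $q=0$. For $q=\infty$ it has at most $Ch^{-d}$ nonzero terms. Otherwise, separate the cells that meet the ball of radius $r\ge1$ from the rest. The sum is then at most $C(r/h)^d+nL^qr^{-q}$. Take $r=(nh^d)^{1/(d+q)}$. ∎

## 3. MASS VARIATION FOR THE RECTANGULAR KERNEL

In this section $d=1$ and $K=K_r$. Sturgeon's masses correspond to $g=f-h^2f''/24$, which is negative near a double zero of $f$. A periodic correction will restore positivity.

LEMMA 3.1. *If $F\in H^3$ and $F\ge0$, then $b_h(F)\le Ch^3\|F'''\|$.*

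Proof. Put

$$g_0=F-\frac{h^2}{24}F'',\qquad \rho(x)=h^2\int_{x-10h}^{x+10h}|F'''|.$$

Young's inequality gives $\|\rho\|\le20h^3\|F'''\|$. Since $\mathcal FK(t)=\sin(t/2)/(t/2)$, we have $|\mathcal FK(t)(1+t^2/24)-1|\le C|t|^3$ for all $t$. Hence

$$\|K_h*g_0-F\|\le Ch^3\|F'''\|.\tag{3.1}$$

*The correction.* Call $z$ a *well* if $F'(z)=0$, $\lambda_z=F''(z)>0$, and $|F''-\lambda_z|\le\lambda_z/2$ on $[z-8h,z+8h]$. Let $I_z=[z-\ell_z,z+\ell_z]$ be the largest interval centered at $z$ on which this last inequality holds. It is bounded, because $F''$ is continuous and tends to zero at infinity. Equality holds at an endpoint, so the Cauchy–Schwarz inequality gives

$$\lambda_z^2/\ell_z\le4\int_{I_z}(F''')^2.\tag{3.2}$$

Since $F'$ is strictly increasing on $I_z$, this interval contains no other well. Therefore each point lies in at most two of the $I_z$, and the intervals $J_z=[z-\ell_z/2,z+\ell_z/2]$ are disjoint.

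Let $\omega(y)=h^2/12-\mathrm{dist}(y,hZ)^2$. This function has period $h$ and mean zero, and $|\omega|\le h^2/6$. Fix a Lipschitz function $\chi$ with $1_{[-1/4,1/4]}\le\chi\le1_{[-1/2,1/2]}$, and put

$$\nu_z(x)=\frac{\lambda_z}2\,\chi\Big(\frac{x-z}{\ell_z}\Big)\,\omega(x-z),\qquad\nu=\sum_z\nu_z .$$

Because $K_h*\omega=0$, we have $|K_h*\nu_z|\le C\lambda_zh^3/\ell_z$. Also, $K_h*\nu_z$ vanishes outside $I_z$. By (3.2),

$$\|K_h*\nu\|^2\le Ch^6\sum_z\lambda_z^2/\ell_z\le Ch^6\|F'''\|^2.\tag{3.3}$$

*Positivity.* We show that, at every $x$,

$$-C\rho\le g_0+\nu\le2F+C\rho.\tag{3.4}$$

(i) Suppose $|x-z|\le2h$ for a well $z$. The cutoff equals one at $x$. By Taylor's theorem,

$$F(x)=F(z)+\tfrac12\lambda_z(x-z)^2+O(\rho(x)),\qquad h^2F''(x)=h^2\lambda_z+O(\rho(x)).$$

Consequently

$$g_0(x)+\nu(x)=F(z)+\tfrac12\lambda_z\big[(x-z)^2-\mathrm{dist}(x-z,hZ)^2\big]+O(\rho(x)).$$

The bracket lies between $0$ and $(x-z)^2$, which gives (3.4).

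(ii) Suppose $x\in J_z$ and $|x-z|>2h$. Then $F(x)\ge\lambda_z(x-z)^2/4\ge\lambda_zh^2$, while $|g_0+\nu-F|\le\lambda_zh^2(1/16+1/12)$ at $x$. This gives (3.4).

(iii) Suppose $x$ lies in no $J_z$, so that $\nu(x)=0$. Put $a=F''(x)$. Inequality (3.4) holds if $h^2|a|\le5\rho(x)$ or if $h^2|a|\le24F(x)$. Assume that both fail. Then $|F''-a|<|a|/5$ on $[x-10h,x+10h]$.

If $a<0$, then $F(x+h)+F(x-h)\le2F(x)-\frac45h^2|a|<0$, which is impossible. So $a>0$. If $F'<0$ throughout $[x-h,x+h]$, Taylor expansion about $x+h$ gives $F(x)\ge\frac25h^2a$, a contradiction. The case $F'>0$ is symmetric. Thus $F'(z)=0$ for some $z$ within $h$ of $x$. On $[z-8h,z+8h]$ we have $|F''-F''(z)|\le2a/5\le F''(z)/2$. So $z$ is a well and $x\in J_z$, again a contradiction.

Finally, let $g=\min\{(g_0+\nu)_+,2F\}$. By (3.4), $|g-g_0-\nu|\le C\rho$. Convolution with $K_h$ is a contraction in $L^2$, so (3.1) and (3.3) complete the proof. ∎

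PROPOSITION 3.1. *For $s>0$, $h\le1$ and nonnegative $f\in H^s$,*

$$b_h(f)\le Ch^{\min(s,3)}\|f\|_s.$$

Proof. For $s\ge3$, use Lemma 3.1. For $s\le2$, take $g=f$ and use $|1-\mathcal FK(t)|\le C|t|^s$.

For $2<s<3$ we use one-sided approximation, as in [16]. Let $F_0$ be the part of $f$ with frequencies $|\xi|\le1/h$, and let $e=f-F_0$. Then

$$\|e\|+h\|e'\|+h^3\|F_0'''\|\le Ch^s\|f\|_s.$$

If $\varepsilon_k$ is the supremum of $|e|$ on the $k$th cell, then $h\sum\varepsilon_k^2\le2\|e\|^2+h^2\|e'\|^2$. Choose a smooth compactly supported $\theta\ge1_{[0,1]}$, and put $F=F_0+\sum_k\varepsilon_k\theta(\cdot/h-k)$. Then $F\ge f$ and

$$\|F-f\|+h^3\|F'''\|\le Ch^s\|f\|_s.$$

Replacing a function $g$ with $0\le g\le2F$ by $\min(g,2f)$ shows that $b_h(f)\le b_h(F)+3\|F-f\|$. Apply Lemma 3.1 to $F$. ∎

## 4. ESTIMATOR PERFORMANCE USING DATA-BASED MASSES

The function $g$ must now be replaced by masses at the observations. The argument is by duality, and is written for general $K$ and $d$.

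DEFINITION 4.1. A function $\phi\in L^2$ is *admissible* if $(K_h*\phi)(X_i)\le0$ for all $i$. For a cell $Q$, let $Q^+$ be the set of points within distance $h$ of $Q$, and put $a_Q=\|K\|\,h^{-d/2}\|\phi\|_{L^2(Q^+)}$.

For every $\phi\in L^2$, the function $u=K_h*\phi$ is continuous, and

$$|u|\le a_Q\ \text{ on }Q,\qquad\sum_Qa_Q^2\le Ch^{-d}\|\phi\|^2.\tag{4.1}$$

CONDITION 4.1. For every $f,n,h$ and cell $Q$ there is a random variable $Z_Q\ge0$ such that, simultaneously for all admissible $\phi$,

$$\int_Qu_+\,dP\le Z_Qa_Q/n .$$

Moreover $EZ_Q^2\le C$, where $C$ depends only on $K$.

LEMMA 4.1. *The rectangular kernel satisfies Condition 4.1.*

Proof. Let $Q=[x_0,x_0+h)$. Since $u'(x)=[\phi(x+h/2)-\phi(x-h/2)]/h$ almost everywhere, $\|u'\|_{L^2(Q)}\le2h^{-1/2}a_Q$.

Let $y^+$ be the first observation in $[y,\infty)$, or $\infty$ if there is none, and put $G(y)=P([y,y^+))$. Then $\Pr\{G(y)>t\}\le(1-t)^n$, so $EG(y)^2\le2/n^2$.

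The points $x\in Q$ with no observation in $[x_0,x]$ have probability at most $G(x_0)$. For any other $x\in Q$, let $x^-$ be the last observation in $[x_0,x]$. Admissibility gives $u_+(x)\le\int_{x^-}^x|u'|$, and $x^-<y<x$ implies $x\in[y,y^+)$. By Fubini's theorem,

$$\int_Qu_+\,dP\le a_QG(x_0)+\int_Q|u'|G\le a_Q\big(G(x_0)+2h^{-1/2}\|G\|_{L^2(Q)}\big).$$

Take $Z_Q$ to be $n$ times the last factor. ∎

PROPOSITION 4.1. *Under Condition 4.1, for every density $f\in L^2$ and all $n$ and $h$,*

$$ED_h^2\le C\big(b_h(f)^2+V_h(f)\big),$$

*where $C$ depends only on $K$.*

Proof. For admissible $\phi$, Condition 4.1, (4.1) and the Cauchy–Schwarz inequality give $\int u_+\,dP\le T\|\phi\|$, where

$$T^2=Ch^{-d}\sum_Q\min\{Z_Q/n,P(Q)\}^2 .$$

The expectation of a summand is at most $\min\{C/n^2,P(Q)^2\}\le Cn^{-2}\min\{1,nP(Q)\}$. So $ET^2\le CV_h$. If $0\le g\le2f$, then $\langle K_h*g,\phi\rangle=\int gu\le2\int u_+\,dP$. Hence

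$$\langle f,\phi\rangle\le(b_h+2T)\|\phi\|\qquad\text{for all admissible }\phi.\tag{4.2}$$

Suppose $D_h>0$, and let $p$ be the point of $\mathcal C_h$ nearest to $f$. Put $\phi=(f-p)/D_h$, $u=K_h*\phi$ and $\lambda=\max_iu(X_i)$. Then $\|\phi\|=1$ and $\lambda=\langle p,\phi\rangle$, so

$$D_h=\langle f,\phi\rangle-\lambda .$$

We modify $\phi$ to make it admissible.

If $\lambda\ge0$, put $u^*(y)=\sup_{|x-y|\le h}|u(x)|$ and $\psi=\min(\lambda,u^*)$. The bound $u^*(y)^2\le Ch^{-d}\int_{|x-y|\le2h}\phi(x)^2dx$ gives $\|\psi\|\le C$. Within distance $h$ of $X_i$ we have $\psi\ge u(X_i)$, so $\phi-\psi$ is admissible. Also $\langle f,\psi\rangle\le\lambda$. By (4.2),

$$D_h\le\langle f,\phi-\psi\rangle\le C(b_h+T).$$

If $\lambda<0$, let $A$ be the union of the cells containing observations, let $N$ be their number, and let $U=1-P(A)$. Put $\psi=\lambda1_A$. Then $K_h*\psi\ge\lambda$, so $\phi-\psi$ is admissible. Every occupied cell has $a_Q\ge|\lambda|$, so (4.1) gives $\|\psi\|^2=\lambda^2Nh^d\le C$. Therefore

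$$D_h=\langle f,\phi-\psi\rangle+|\lambda|U\le C(b_h+T)+CU(Nh^d)^{-1/2}.$$

It remains to bound $E(U^2/N)$, which we do by an argument of Good–Turing type [7]. Draw two more observations. Let $N'$ be the number of cells occupied by all $n+2$ points, so that $N'\le3N$. Call an ordered pair of distinct indices *isolated* if neither of its points shares a cell with any of the other $n$ points.

Given the original sample, the pair $(n+1,n+2)$ is isolated with probability $U^2$. Points of isolated pairs lie in cells holding at most two points, so there are at most $4N'^2$ such pairs. By exchangeability,

$$E\frac{U^2}N\le3E\frac{1\{(n+1,n+2)\text{ is isolated}\}}{N'}\le\frac{12\,EN'}{n^2}\le36h^dV_h .\qquad∎$$

PROPOSITION 4.2. *Let $d=1$, $K=K_r$ and $\kappa=3$. For every pilot $\tilde f$, every $f\in\mathcal P(s,q,L)$ and $n^{-1/d}\le h\le1$,*

$$\mathrm{MISE}(\hat f_h)\le\mathrm{MISE}(\tilde f)+C\Psi_n(h),\qquad\Psi_n(h)=h^{2\min(s,\kappa)}+(nh^d)^{-\gamma}.\tag{4.3}$$

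*The constant does not depend on $f$ or $\tilde f$.*

Proof. Combine Lemmas 2.1, 2.2 and 4.1 with Propositions 3.1 and 4.1. ∎

COROLLARY 4.1. *Let $f\in H^3$ be a univariate density with bounded support. With $K=K_r$ and $h=n^{-1/4}$, inequality (1.2) holds for every pilot.*

Proof. Here $\gamma=2$ and $h^6=(nh)^{-2}=n^{-3/2}$. ∎

For example, take the pilot based on the function $\sin(\Lambda x)/(\pi x)$. By Parseval's identity,

$$\mathrm{MISE}(\tilde f)\le\frac\Lambda{\pi n}+\frac1{2\pi}\int_{|\xi|>\Lambda}|\mathcal Ff|^2 .$$

If $f\in H^s$, $s\ge3$, has bounded support, then $\Lambda=n^{1/(2s+1)}$ gives $\mathrm{MISE}(\hat f_h)=O(n^{-2s/(2s+1)})$. For a fixed $f\in C^4$ with bounded support, $\Lambda=\eta n^{1/9}$ gives $\limsup n^{8/9}\mathrm{MISE}(\hat f_h)\le\eta/\pi$. For small $\eta$, this is below the constant obtained by optimizing equation (4.4) of [17].

## 5. LIMITS COMMON TO ALL KERNELS

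The exponent 3 in Proposition 3.1 cannot be raised by changing the kernel.

PROPOSITION 5.1. *Let $K$ be any kernel on $R$. Let $f\in C^4$ be a density with bounded support and $f(0)=0<f''(0)$, and let $I$ be a bounded interval. There are $c,h_0>0$ such that*

$$\|K_h*\mu-f\|\ge ch^3$$

*for all $h\le h_0$ and all finite measures $\mu\ge0$ on $I$.*

Proof. Put $\sigma^2=\int y^2K(y)\,dy$. We first construct a bounded function $\phi$ such that $u=K*\phi$ has compact support and

$$u\le0,\qquad\int(x^2-\sigma^2)u(x)\,dx>0.\tag{5.1}$$

The Laplace transform $k(z)=\int e^{-zy}K(y)\,dy$ is even and entire, with $|k(z)|\le e^{|z|}$ and $k(0)=1$. By Hadamard's factorization theorem,

$$k(z)=\prod_j(1-z^2/\zeta_j^2),\qquad\sum_j|\zeta_j|^{-2}<\infty,$$

where we may take $\mathrm{Re}\,\zeta_j\ge0$. The function $E_j(x)=-e^{-\zeta_j|x|}/(2\zeta_j)$ is bounded by $1/(2|\zeta_j|)$ and satisfies $E_j''-\zeta_j^2E_j=\delta_0$. Since $k(\pm\zeta_j)=0$, the convolution $K*E_j$ vanishes outside $[-1,1]$. Its Laplace transform is therefore $k(z)/(z^2-\zeta_j^2)$.

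Choose a smooth nonzero $\theta\ge0$ with compact support in $(-2\sigma^2,0)$, and let $\Theta$ be its Laplace transform. The identity $\zeta_j^2E_j*\theta'=E_j*\theta'''-\theta'$ gives $\sup|E_j*\theta'|\le C|\zeta_j|^{-2}$. So the series $\psi=2\sum_jE_j*\theta'$ converges uniformly to a bounded function. The convolution $K*\psi$ has compact support, and its Laplace transform is

$$\Theta(z)k(z)\sum_j\frac{2z}{z^2-\zeta_j^2}=\Theta(z)k'(z).$$

Thus $K*\psi=-(yK)*\theta$. For $\phi=\mathrm{Re}\,\psi-\theta$ we obtain $u=-((1+y)K)*\theta\le0$. Since $K$ is even,

$$\int(x^2-\sigma^2)u(x)\,dx=-\int\theta(t)\,t(t+2\sigma^2)\,dt>0 .$$

This proves (5.1).

Now put $\phi_h=\phi(\cdot/h)$, so that $K_h*\phi_h=u(\cdot/h)$. Then $\int(K_h*\mu)\phi_h\le0$. The function $g_0=f-\sigma^2h^2f''/2$ satisfies $K_h*g_0=f+O(h^4)$ uniformly, and both sides vanish outside a fixed interval. Hence

$$\int f\phi_h=h\int g_0(hx)u(x)\,dx+O(h^4)=\tfrac12f''(0)h^3\int(x^2-\sigma^2)u(x)\,dx+O(h^4).$$

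It follows that $\int(f-K_h*\mu)\phi_h\ge ch^3$ for small $h$. Since $\phi$ is bounded and $f-K_h*\mu$ vanishes outside a fixed interval, the Cauchy–Schwarz inequality finishes the proof. ∎

DEFINITION 5.1. Fix a density $f_0(x)=x_1^2\chi_0(x)$ on $R^d$, where $\chi_0\ge0$ is smooth, vanishes outside the unit ball, and is a positive constant near the origin. A number $\kappa>0$ is a *barrier* for $K$ if $\|K_h*\mu-f_0\|\ge ch^\kappa$ for all small $h$ and all finite measures $\mu\ge0$ on the unit ball.

COROLLARY 5.1. *In every dimension, 3 is a barrier for every kernel.*

Proof. Integrate out $x_2,\dots,x_d$. As the supports are bounded, this increases the $L^2$ norm by at most a constant factor. Apply Proposition 5.1 to the marginals of $K$, $\mu$ and $f_0$. ∎

PROPOSITION 5.2. *Let $\kappa$ be a barrier for $K$, and put $\alpha=2\kappa\gamma/(2\kappa+d\gamma)$. Let $L$ be sufficiently large and $h_0<1$ sufficiently small. Then, with suprema over $f\in\mathcal P(s,q,L)$,*

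(a) *$\sup_fED_h^2\ge c\Psi_n(h)$ for $n^{-1/d}\le h\le h_0$;*

(b) *$\sup_fE\inf_{h\le h_0}D_h^2\ge cn^{-\alpha}$ for large $n$.*

Proof. We use densities $f=tf_0+w$, where $w\ge0$ vanishes for $|x|<3$, $\int w\le1/2$ and $t=1-\int w$. Kernels centered in the two parts of the support do not overlap. So, almost surely,

$$D_h\ge ch^\kappa\qquad\text{for all }h\le h_0.\tag{5.2}$$

*Narrow bumps.* Fix a smooth density $\beta$, supported in the unit ball, with $\|\beta\|>\|K\|$. For $\mu\ge0$ on the unit ball, $F=K*\mu$ vanishes for $|x|>2$ and satisfies $\|F\|\le\|K\|\int F$. These properties pass to $L^2$ limits, so $\|F-\beta\|\ge c$ for all such $F$.

Let $w=h^s\sum_k\beta((\cdot-x_k)/h)$, where $x_k$ runs through the points of $5hZ^d$ with $4\le|x_k|\le5$. There are of order $h^{-d}$ terms, and $\int w=O(h^s)$. For integers $j\ge0$ we have $\|w\|_j\le Ch^{s-j}$, so $\|w\|_s\le C$ by interpolation. The balls of radius $2h$ about the $x_k$ are disjoint, and by scaling each contributes at least $ch^{2s+d}$ to $D_h^2$. Thus $D_h^2\ge ch^{2s}$.

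*A low plateau.* Put $\varepsilon=2^{-d-1}/(nh^d)$ and $r=\varepsilon^{-1/(d+q)}\ge1$. Fix a smooth $\chi$ supported in $\{4\le|x|\le6\}$, with $0\le\chi\le1$, $\int\chi\le1/2$, and $\chi=1$ on some ball $B$. Let $w=\varepsilon\chi(\cdot/r)$. Then $\varepsilon r^d\le1$ and $\|w\|_s\le C\varepsilon r^{d/2}\le C$. For $0<q<\infty$ we have $\int|x|^qw\le6^q$, and for $q=\infty$ we have $r=1$. So $f\in\mathcal P(s,q,L)$.

A ball of radius $h$ centered in $rB$ has probability at most $1/(2n)$, so it contains no observation with probability at least $1/2$. Hence, with probability at least $1/3$, a quarter or more of the volume of $rB$ is farther than $h$ from all observations. On this event,

$$D_{h'}^2\ge c\varepsilon^2r^d\ge c(nh^d)^{-\gamma}\qquad\text{for all }h'\le h.\tag{5.3}$$

The three bounds together prove (a). For (b), use the plateau with $h=n^{-\gamma/(2\kappa+d\gamma)}$, for which $h^{2\kappa}=(nh^d)^{-\gamma}=n^{-\alpha}$. Apply (5.2) to larger bandwidths and (5.3) to smaller ones. ∎

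For $d=1$, $q=\infty$ and $\kappa=3$, we have $\alpha=3/2$. So the uniform remainder $n^{-3/2}$ in Corollary 4.1 cannot be reduced by any kernel or any bandwidth below $h_0$.

## 6. COMPARING VARIABLE MASS AND UNRESTRICTED ESTIMATORS

DEFINITION 6.1. Let $R_n^*$ be the minimax MISE over $\mathcal P(s,q,L)$ among all estimators. Let $R_n(h)$ be the minimax MISE among estimators (1.1) with kernel $K$ and bandwidth $h$. Let $R_n$ be the corresponding risk when the bandwidth may be chosen from the data in $(0,h_0]$.

We use the classical fact that $R_n^*\asymp n^{-2s/(2s+d)}$ for large $L$ (cf. [9], [18]). The usual lower bound perturbs one smooth density with bounded support, and so applies for every $q$.

PROPOSITION 6.1. *Let $d=1$, $K=K_r$ and $\kappa=3$. Let $s>0$ and $0\le q\le\infty$, with $L$ sufficiently large and $h_0$ sufficiently small. Define $\Psi_n$ by (4.3), and put $\alpha=2\kappa\gamma/(2\kappa+d\gamma)$. Then:*

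(a) *For $n^{-1/d}\le h\le h_0$,*
$$\max\{R_n^*,c\Psi_n(h)\}\le R_n(h)\le R_n^*+C\Psi_n(h).$$

(b) *$R_n\asymp n^{-2s/(2s+d)}+n^{-\alpha}$.*

(c) *If $q>0$ and $\alpha>2s/(2s+d)$, then $R_n/R_n^*\to1$.*

*The lower bounds in* (a) *and* (b) *hold with $\kappa=3$ for every kernel in every dimension.*

Proof. The lower bounds follow from Corollary 5.1 and Proposition 5.2. For the upper bound in (a), apply Proposition 4.2 and take the infimum over pilots.

Next put $m=\min(s,\kappa)$ and $h=n^{-\gamma/(2m+d\gamma)}$, so that $\Psi_n(h)=2n^{-2m\gamma/(2m+d\gamma)}$. If $s\ge\kappa$, this equals $2n^{-\alpha}$. If $s<\kappa$, it is $O(R_n^*)$ because $\gamma\ge1$, and it is $o(R_n^*)$ when $q>0$. This proves (b) and (c). ∎

COROLLARY 6.1. *In the setting of Proposition 6.1, the rectangular kernel attains the unrestricted minimax rate if and only if*

$$\frac13-\frac1s\le\frac{2q}{1+2q},\tag{6.1}$$

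*where the right side is 1 for $q=\infty$. When (6.1) fails, no kernel attains that rate.*

Proof. The inequality $\alpha\ge2s/(2s+d)$ is equivalent to

$$d\Big(\frac1\kappa-\frac1s\Big)\le2\Big(1-\frac1\gamma\Big).\tag{6.2}$$

Set $d=1$ and $\kappa=3$. ∎

For $s=4$, condition (6.1) reads $q\ge1/22$. This is the exact moment condition that can replace bounded support in obtaining the rate $n^{-8/9}$ uniformly. If $q\ge1/4$, then (6.1) holds for every $s$.

For $s=4$ and bounded support, the bandwidths in $[1/n,h_0]$ that yield $n^{-8/9}$ are exactly those whose order lies between $n^{-5/9}$ and $n^{-4/27}$. At $h=n^{-1/9}$, the minimax risk has order $n^{-2/3}$.

In [17], the rate $n^{-8/9}$ is derived for a factor evaluated at $x$. It is also asserted, after Proposition 5.3, for a mass evaluated at the kernel center. The argument there takes $f''$ to vanish wherever $f$ does. The next result shows that some such restriction is needed if the masses are to be nonnegative.

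PROPOSITION 6.2. *Let $f$ be as in Proposition 5.1. Consider $\hat f=n^{-1}\sum_iM(X_i)K_h(\cdot-X_i)$, where $h\le h_0$ and the function $M\ge0$ are nonrandom but may depend on $f$ and $n$. For every kernel, $\mathrm{MISE}(\hat f)\ge cn^{-6/7}$ for large $n$. The rectangular kernel attains this order with $0\le M\le2$.*

Proof. We may assume $\int M^2f<\infty$, since otherwise the MISE is infinite. With $b=\|K_h*(Mf)-f\|$,

$$\mathrm{MISE}(\hat f)=b^2+\frac1n\Big(\frac{\|K\|^2}h\int M^2f-\|K_h*(Mf)\|^2\Big).$$

The variance term is nonnegative, so we may also assume that $b$ is below a small constant. Bounded support gives $|\int Mf-1|\le Cb$. Hence $\int M^2f\ge1/4$, and also $\|K_h*(Mf)\|\le C$. By Proposition 5.1,

$$\mathrm{MISE}(\hat f)\ge ch^6+c/(nh)-C/n,$$

which is at least $cn^{-6/7}$ for large $n$. For the upper bound, take $h=n^{-1/7}$ and $M=g/f$, with $g$ from Lemma 3.1. ∎

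At such densities, therefore, masses that depend on the whole sample achieve a better rate than any nonnegative function of the kernel center, even one chosen with knowledge of $f$.

## 7. SMOOTH KERNELS AND HIGHER DIMENSIONS

CONDITION 7.1. The kernel $K$ belongs to $C^2(R^d)$, its second derivatives vanish wherever $K$ does, and $|\mathcal FK(\xi)|\le C(1+|\xi|)^{-m}$ for some $m>d$.

The kernel proportional to $(1-|x|^2)_+^{d+2}$ is an example. We need analogs of Proposition 3.1, Lemma 4.1 and Corollary 5.1. The first rests on an inequality for sequences.

DEFINITION 7.1. For $y\in\ell^2(Z)$, let $\mathrm v(y)^2$ be the supremum of $\sum_i(y_{k_{i+1}}-y_{k_i})^2$ over finite increasing sequences $(k_i)$. Then $\mathrm v$ is a seminorm. Write $(\delta y)_k=y_{k+1}-y_k$.

LEMMA 7.1. (a) *For $y\in\ell^2$, $\mathrm v(y)^2\le4\|y\|_{\ell^2}\|\delta y\|_{\ell^2}$.*

(b) *If $a\in\ell^2$ is nonnegative and $y_k=a_{k+1}+a_{k-1}-2a_k$, then $\sum_k(y_k-2a_k)_+^2\le27\,\mathrm v(y)^2$.*

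Proof. (a) For real $t$ and $t'$,

$$(t-t')^2\le2\big|t|t|-t'|t'|\big|\le2|t-t'|(|t|+|t'|).$$

So $\mathrm v(y)^2$ is at most twice the total variation of $y|y|$, which is at most $2\|y\|_{\ell^2}\|\delta y\|_{\ell^2}$.

(b) Consider the indices with $y_k>2a_k$ in one residue class modulo 3. If $k<k'$ are consecutive among them, telescoping gives

$$\sum_{k<j<k'}y_j=a_k+a_{k'}-a_{k+1}-a_{k'-1}\le\tfrac12(y_k+y_{k'}).$$

The sum has at least two terms, so one of them satisfies $y_j\le(y_k+y_{k'})/4$. Then $y_k\le2[(y_k-y_j)+(y_{k'}-y_j)]$, and so

$$y_k^2\le8\big[(y_k-y_j)^2+(y_{k'}-y_j)^2\big].$$

Summing over consecutive pairs gives at most $8\,\mathrm v(y)^2$. A last index, if there is one, contributes at most $\mathrm v(y)^2$, because $y_j\to0$. Add the three residue classes. ∎

The next proof truncates the twicing correction $2f-K_h*f$, which is used for mixtures in [12]. Its last step is a discrete form of the embedding of the Besov space $B^{1/2}_{2,1}$ into functions of bounded quadratic variation [15].

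LEMMA 7.2. *For every kernel on $R^d$, every $s\ne5/2$, $h\le1$ and nonnegative $f\in H^s$,*

$$b_h(f)\le Ch^{\min(s,5/2)}\|f\|_s.$$

Proof. Take $g=(2f-K_h*f)_+$, so that $0\le g\le2f$. The map $f\mapsto K_h*(2f-K_h*f)-f$ has Fourier multiplier $-(1-\mathcal FK(h\xi))^2$, which is bounded in modulus by $C\min(1,|h\xi|^4)$. Hence

$$\|K_h*g-f\|\le Ch^{\min(s,4)}\|f\|_s+\|(K_h*f-2f)_+\|.$$

Put $\Delta_vf=f(\cdot+v)+f(\cdot-v)-2f$. Since $K$ is even,

$$K_h*f-2f=\tfrac12\int K(z)(\Delta_{hz}f-2f)\,dz.$$

By convexity and Minkowski's inequality, it suffices to bound $\|(\Delta_vf-2f)_+\|$ for $0<|v|\le h$.

The translates of the slab $S=\{x:0\le x\cdot v<|v|^2\}$ by integer multiples of $v$ partition $R^d$. Define a seminorm on $L^2$ by

$$W(F)^2=\int_S\mathrm v\big((\Delta_vF(x+kv))_{k\in Z}\big)^2dx .$$

Lemma 7.1 and the Cauchy–Schwarz inequality give

$$\|(\Delta_vf-2f)_+\|^2\le27\,W(f)^2,\qquad W(F)^2\le4\|\Delta_vF\|\,\|\Delta_vF(\cdot+v)-\Delta_vF\|.$$

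In particular, $W$ is continuous on $L^2$. Let $f_j$ be the part of $f$ with frequencies $2^j\le1+|\xi|<2^{j+1}$. Then $W(f_j)\le C\min(1,2^jh)^{5/2}\|f_j\|$, and so

$$W(f)\le C\|f\|_s\sum_{j\ge0}\min(1,2^jh)^{5/2}\,2^{-js}\le Ch^{\min(s,5/2)}\|f\|_s.\qquad∎$$

For Condition 4.1 we use the margin argument of learning theory (cf. [1]), together with a theorem of Birman and Solomyak [2]. It states that, for $m>d/2$, a bounded subset of $H^m((0,1)^d)$ has an $\varepsilon$-net in the uniform norm whose cardinality has logarithm at most $C\varepsilon^{-d/m}$.

LEMMA 7.3. *Condition 7.1 implies Condition 4.1.*

Proof. Rescale $Q$ to the unit cube. If $a_Q>0$, then $u/a_Q$ becomes the restriction of $K*\phi_1$ for some $\phi_1$ with $\|\phi_1\|=1/\|K\|$. By the decay of $\mathcal FK$, these functions lie in a fixed bounded subset of $H^m$. So, for each $j\ge2$, the functions $u/a_Q$ on $Q$ have a nonrandom $2^{-j}$-net $\mathcal N_j$ with $\log|\mathcal N_j|\le C2^{jd/m}$.

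Among the sets $\{x\in Q:p(x)>2^{-j}\}$, $p\in\mathcal N_j$, consider those that contain no observation. Let $Y_j/n$ be the largest of their probabilities, or zero if there are none. A union bound gives $\Pr\{Y_j>\log|\mathcal N_j|+t\}\le e^{-t}$. Hence $(EY_j^2)^{1/2}\le C2^{jd/m}$.

If $\phi$ is admissible and $p\in\mathcal N_j$ is within $2^{-j}$ of $u/a_Q$, then, inside $Q$,

$$\{u>2^{1-j}a_Q\}\subset\{p>2^{-j}\}\subset\{u>0\}.$$

The last set contains no observation, so the first has probability at most $Y_j/n$. Since $u\le a_Q$ on $Q$,

$$\int_Qu_+\,dP\le\frac{a_Q}n\sum_{j\ge2}2^{2-j}Y_j .$$

The sum has a bounded second moment because $m>d$. ∎

LEMMA 7.4. *Under Condition 7.1, $5/2$ is a barrier for $K$.*

Proof. Let $B_r$ be the closed ball of radius $r$ about the origin. We claim that $\|K*\mu-x_1^2\|_{L^2(B_3)}\ge c$ for all finite $\mu\ge0$.

Otherwise, $K*\mu_j\to x_1^2$ in $L^2(B_3)$ for some sequence $\mu_j$. The masses $\mu_j(B_2)\le\int_{B_3}K*\mu_j$ are bounded. So a subsequence of the restrictions to $B_2$ converges weakly to a measure $\mu$, and $K*\mu=x_1^2$ on $B_1$. Evaluation at the origin shows that $\mu$ is concentrated on $\{K=0\}$. Condition 7.1 then gives $\partial_1^2(K*\mu)(0)=0$, whereas this derivative equals 2. The claim follows.

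Near the origin, $f_0$ is a positive multiple of $x_1^2$. For small $h$, that neighborhood contains at least $ch^{1-d}$ disjoint balls of radius $3h$ centered on $\{x_1=0\}$. By scaling, each contributes at least $ch^{4+d}$ to $\|K_h*\mu-f_0\|^2$. The total is at least $ch^5$. ∎

PROPOSITION 7.1. *Let $d\ge1$, let $K$ satisfy Condition 7.1, and let $s\ne5/2$. Then the conclusion of Proposition 4.2 and parts* (a)–(c) *of Proposition 6.1 hold with $\kappa=5/2$.*

Proof. In the proofs of those propositions, replace Proposition 3.1, Lemma 4.1 and Corollary 5.1 by Lemmas 7.2, 7.3 and 7.4. All the other steps were proved for general $K$ and $d$. ∎

COROLLARY 7.1. *Under the assumptions of Proposition 7.1, with $q=\infty$ and $L$ large, variable mass attains the unrestricted minimax rate if and only if $2/5-1/s\le1/d$. For $s=4$,*

$$R_n/R_n^*\to1\quad\text{if }d\le6,\qquad R_n\asymp n^{-10/(2d+5)}\quad\text{if }d\ge7 .$$

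Proof. Use (6.2) with $\gamma=2$ and $\kappa=5/2$. For $s=4$ the inequality is strict when $d\le6$ and fails when $d\ge7$. ∎

By the last assertion of Proposition 6.1, no kernel attains the optimal rate for $s=4$ when $d\ge13$. Whether a kernel outside Condition 7.1 can do so for $7\le d\le12$ is not decided here.

## REFERENCES

[1] P. L. Bartlett, *The sample complexity of pattern classification with neural networks: the size of the weights is more important than the size of the network*, IEEE Trans. Inform. Theory 44 (1998), pp. 525–536.

[2] M. Sh. Birman and M. Z. Solomyak, *Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$*, Math. USSR-Sb. 2 (1967), pp. 295–317.

[3] C. de Boor and J. W. Daniel, *Splines with nonnegative B-spline coefficients*, Math. Comp. 28 (1974), pp. 565–568.

[4] E. Cruz Cortés and C. Scott, *Consistent kernel density estimation with non-vanishing bandwidth*, arXiv:1705.08921 (2017).

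[5] H. Doosti and P. Hall, *Making a non-parametric density estimator more attractive, and more accurate, by data perturbation*, J. Roy. Statist. Soc. Ser. B 78 (2016), pp. 445–462.

[6] L. Gajek, *On improving density estimators which are not bona fide functions*, Ann. Statist. 14 (1986), pp. 1612–1618.

[7] I. J. Good, *The population frequencies of species and the estimation of population parameters*, Biometrika 40 (1953), pp. 237–264.

[8] P. Hall and B. A. Turlach, *Reducing bias in curve estimation by use of weights*, Comput. Statist. Data Anal. 30 (1999), pp. 67–86.

[9] R. Hasminskii and I. Ibragimov, *On density estimation in the view of Kolmogorov's ideas in approximation theory*, Ann. Statist. 18 (1990), pp. 999–1010.

[10] S. Hayakawa, *Convex-geometric error bounds for positive-weight kernel quadrature*, arXiv:2605.05705 (2026).

[11] M. C. Jones, O. Linton and J. P. Nielsen, *A simple bias reduction method for density estimation*, Biometrika 82 (1995), pp. 327–338.

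[12] W. Kruijer, J. Rousseau and A. van der Vaart, *Adaptive Bayesian density estimation with location-scale mixtures*, Electron. J. Statist. 4 (2010), pp. 1225–1257.

[13] J. Leung, *Estimation of the r-th derivative of a density function by the tilted kernel estimator*, arXiv:1510.07789 (2015).

[14] S. Neumayer, M. Schäfer and T. Ullrich, *Random nodes with positive weights: Richter–Tchakaloff rules and optimal positive quadrature*, arXiv:2610.32699 (2026).

[15] J. Peetre, *New thoughts on Besov spaces*, Duke University, Durham 1976.

[16] B. Sendov and V. A. Popov, *The averaged moduli of smoothness*, Wiley, Chichester 1988.

[17] M. L. Sturgeon, *The use of variable kernel mass in density estimation*, Probab. Math. Statist. 23 (2003), pp. 189–207.

[18] A. B. Tsybakov, *Introduction to nonparametric estimation*, Springer, New York 2009.

[19] P. Turner, J. Liu and P. Rigollet, *A statistical perspective on coreset density estimation*, arXiv:2011.04907 (2020).
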